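# LOCAL INFORMATION IN THE DOMAIN SPLITTING GRAPH

Claude

*Autonomous unpublished manuscript*

*Abstract:* The Domain Splitting graph of Müller and Zhao (1999) shows the pooled error mean square of linear fits on $m$ equal subdomains as a function of $m$. Each of its values is an average over the whole domain. We ask whether the graph can nevertheless tell where the noise is large and where the linear model fails. For equidistant designs on $[0,1]$ it can, up to the pairing of $x$ with $1-x$, and the information lies in its random fluctuations. Suppose that the variance function is $s$-Hölder and bounded away from zero, that the errors are independent with twelve bounded moments, and that the regression function and error moments are mildly smooth. Then the sum and product of $\sigma^2(x)$ and $\sigma^2(1-x)$ can be estimated from the graph alone with integrated squared risk $O(n^{-2s/(2s+1)})$, the minimax rate for the complete data. Any initial stretch of the graph of length proportional to $n$ suffices, and for normal errors any stretch of such length does. For a regression function $g\in C^3$ and a Lipschitz variance function, the graph also yields a consistent estimate of the symmetrization of $\sigma^2(g'')^2$. The limiting bias curve does not determine this function, even when the variance is constant and known.

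*Key words and phrases:* Diagnostic plot, heteroscedasticity, minimax rate, recursive residuals, sawtooth function, variance function.

## 1. Introduction

Suppose that we observe
$$y_i=g(x_i)+\varepsilon_i,\qquad x_i=i/N,\quad 0\le i\le N,$$
where $n=N+1$ and the errors are independent with variances $\sigma^2(x_i)$. Müller and Zhao (1999) proposed to cut $[0,1]$ into $m$ equal subdomains, to fit a line on each, and to plot the pooled error mean square $\hat\sigma_m^2$ against $m$. We call the sequence $(\hat\sigma^2_m)$ the *graph*. Their plot also displays the mean squares of the individual subdomains, which we do not use.

Müller and Zhao derived the mean and variance of $\hat\sigma_m^2$ for one $m$ at a time. For smooth $g$ and $\sigma^2$, the leading terms of the mean are $\int\sigma^2$ and a bias $\int (g'')^2/(720m^4)$. Both are integrals over the domain, so pooling appears to erase location. We ask whether it really does: *can the graph alone tell where the variance is large, or where $g$ is curved?*

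It can, because the partitions are not nested. The partitions with $m$ and $m+k$ pieces are aligned near the points $j/k$ and out of step in between. The difference between the two residual sums of squares therefore draws its noise from different parts of the domain with different weights, and varying $k$ scans the domain. Our main result is that, under mild regularity conditions, nothing is lost in the rate of convergence. The sum and product of $\sigma^2(x)$ and $\sigma^2(1-x)$ can be estimated from the graph as fast as from the data. For normal errors, any fragment of the graph of length proportional to $n$ will do, as with a hologram.

Variance function estimation from the observations themselves was developed by Müller and Stadtmüller (1987), Hall and Carroll (1989) and Brown and Levine (2007), among others. Our benchmark is due to Wang, Brown, Cai and Levine (2008): when $g$ and $\sigma^2$ have Hölder smoothness $\beta$ and $s$, the minimax integrated squared risk is of order $\max\{n^{-4\beta},n^{-2s/(2s+1)}\}$. These methods smooth squared differences or residuals whose locations are known. No such quantities are available to us, and we know of no earlier attempt to recover local features from a curve of pooled residual sums of squares.

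The closest earlier idea is the arithmetic Fourier transform, which recovers the Fourier coefficients of a function from its equidistant Riemann sums by Möbius inversion; see Wintner (1945) and the survey of Feng, Kanemitsu and Kuzumaki (2020). We use this inversion in Section 5. For the main result we correlate two coprime dilates of one sequence, a device familiar in number theory from Kátai (1986).

An exact representation of the graph is given in Section 2. Section 3 turns it into statistics that are localized in $x$, and Section 4 applies them to the variance function. Section 5 treats lack of fit, and Section 6 discusses limitations. Proofs are in Appendices A and B.

## 2. The Graph as a Sawtooth Transform

The subdomains are $D_{1m}=[0,1/m]$ and $D_{jm}=((j-1)/m,j/m]$ for $1<j\le m$. Let $R_m$ be the total residual sum of squares of the $m$ least squares lines, so that
$$\hat\sigma_m^2=R_m/(n-2m),\qquad 1\le m\le n/3 .$$

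Let $\mathcal H^s(M)$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\dots,k=\lceil s\rceil-1$ are bounded by $M$, and whose $k$th derivative is Hölder with exponent $s-k$ and constant $M$. In Sections 3 and 4 we use the following conditions.

(A1) The errors are independent, with $E\varepsilon_i=0$, $E\varepsilon_i^{12}\le M$, and $E\varepsilon_i^k=\mu_k(x_i)$ for $2\le k\le6$. We write $\sigma^2=\mu_2$.

(A2) For some $0<\alpha\le1/2$, the functions $g,\mu_2,\dots,\mu_6$ belong to $\mathcal H^\alpha(M)$. If the errors are normal, we require of $g$ only that $g\in\mathcal H^{\alpha/2}(M)$.

(A3) $\sigma^2\in\mathcal H^s(M)$ and $\sigma^2\ge1/M$, where $s>0$ and $s/(2s+1)<\alpha\le s$.

The functions $\mu_k$ are unknown, and the shape of the error distribution may change with $x$.

Fix an integer $L\ge3$. For $N/(L+1)\le m\le N/L$, each subdomain contains $L$ or $L+1$ of the points $x_1,\dots,x_N$. We call this range of $m$ the $L$th *band*. Put
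$$h_k=\frac{4L+2-6k}{(L+1)(L+2)},\qquad \gamma_k=\frac{1_{\{k=0\}}-h_k}{\sqrt{1-h_0}},\qquad z_i^\pm=\sum_{k=0}^L\gamma_k\,y_{i\pm k}. \tag{2.1}$$
Then $z_i^+$ and $z_i^-$ are the standardized errors made in predicting $y_i$ by a line through its $L$ right or $L$ left neighbors. They are recursive residuals in the sense of Brown, Durbin and Evans (1975). Let $\psi(x)=\lceil x\rceil-x$ be the sawtooth function.

**Theorem 1.** *Let $N>4L+4$. There are quadratic forms $\tau_0,\tau_1,\zeta_1,\dots,\zeta_N$ in the data, not depending on $m$, such that throughout the $L$th band*
$$R_m=\tau_0+\tau_1\frac mN+\sum_{i=1}^N\psi\Big(\frac{im}N\Big)\zeta_i. \tag{2.2}$$
*For $L+2\le i\le N-L$ we have $\zeta_i=(z_i^+)^2-(z_i^-)^2$.*

Within a band, $R_m$ is thus a straight line plus a Fourier-like transform of a single local sequence, with sawtooth waves in place of sine waves. Two obstacles stand in the way of inverting it. Only a fraction of the frequencies $m$ is observed, and the harmonics of the sawtooth superimpose different locations.

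## 3. Asymptotic Behavior

Let $\Theta=[\theta_0,\theta_0']$ be any nondegenerate interval inside $(1/(L+1),1/L)$. Choose an integer $p>4/(\theta_0'-\theta_0)$ and put $q=p+1$. Let $w$ be the density of
$$\theta_0+(X_1+X_2)/p+(X_3+X_4)/q,$$
where the $X_k$ are independent and uniform on $[0,1]$. Then $w$ is supported in $\Theta$. With $e(x)=\exp(2\pi\mathrm ix)$, its Fourier coefficients $\hat w(u)=\int w(\theta)e(-u\theta)d\theta$ satisfy
$$\hat w(0)=1,\qquad \hat w(u)=0\ \text{ for nonzero multiples $u$ of $p$ or of $q$},\qquad \hat w(u)=O(u^{-4}). \tag{3.1}$$

Define the windowed Fourier transform of the graph by
$$Z(t)=\frac1N\sum_m w(m/N)\,R_m\,e(-mt/N),\qquad t\in\mathbb Z .$$
Write $|t|_N$ for the distance from $t$ to the nearest multiple of $N$. For $r=2,3$ and $1\le t\le N$, set
$$I_{r,L}(t)=\operatorname{Re}\big\{(2\pi \mathrm i)^r p^{r-1}q\;Z(pt)^{r-1}Z(qt+q)\big\} \tag{3.2}$$
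if both $|pt|_N$ and $|qt+q|_N$ exceed $\sqrt N$. For the remaining $O(\sqrt N)$ values of $t$, set $I_{r,L}(t)=0$.

These statistics involve the graph only at $m/N\in\Theta$. Nevertheless $I_{r,L}(t)$ behaves like an observation made at $x_t$ and $1-x_t$. The dilation by $p$ and $q$ makes the zeros in (3.1) effective, and the shift by one step eliminates the harmonics.

To state this, let $\Phi_{r,L}(x)$ be the value of $E\zeta_i^{r-1}\zeta_{i+1}$ at an interior index $i$, calculated as if $g=0$ and all errors had the moments $\mu_k(x)$. It is a polynomial in these moments. For $1\le K\le N$ let $T_j=\{t\ge1:x_t\in D_{jK}\}$.

**Theorem 2.** *Assume* (A1) *and* (A2). *For $r=2,3$, every $\delta>0$, every $1\le K\le N$ and all real weights $|\omega_t|\le1$,*
$$\frac1K\sum_{j=1}^KE\Big[\frac KN\sum_{t\in T_j}\omega_t\big\{I_{r,L}(t)-\Phi_{r,L}(x_t)-\Phi_{r,L}(1-x_t)\big\}\Big]^2\le C\Big(\frac KN+N^{\delta-2\alpha}\Big) \tag{3.3}$$
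*for large $N$, where $C$ depends only on $L,p,M,\alpha$ and $\delta$.*

The term $K/N$ is what one would obtain from independent observations. It carries no logarithmic factor, whatever the factorization of $N$.

**Example 1.** For $L=3$ the weights in (2.1) are $(3,-4,-1,2)/\sqrt{30}$, and for $L=4$ they are $(2,-2,-1,0,1)/\sqrt{10}$. With $\kappa_4=\mu_4-3\sigma^4$, the formulas in Lemma 4 and its proof give
$$\Phi_{2,3}=-\tfrac{188}{225}\sigma^4+\tfrac2{45}\kappa_4,\qquad \Phi_{2,4}=-\tfrac{28}{25}\sigma^4+\tfrac2{25}\kappa_4 .$$
Hence local averages of $\frac{25}{48}\{5I_{2,4}(t)-9I_{2,3}(t)\}$ estimate $\sigma^4(x_t)+\sigma^4(1-x_t)$, whatever the kurtosis of the errors.

## 4. Variance Function Estimation Via the Graph

The unordered pair $\{\sigma^2(x),\sigma^2(1-x)\}$ is described by the two smooth functions
$$\Sigma(x)=\sigma^2(x)+\sigma^2(1-x),\qquad \Pi(x)=\sigma^2(x)\,\sigma^2(1-x).$$
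We estimate them in three steps.

(a) For $r=2,3$, choose at most four bands and constants $\lambda_{r,L}$ such that $\sum_L\lambda_{r,L}\Phi_{r,L}=\sigma^{2r}$ for all error distributions. Lemma 4 shows that this is possible. For normal errors, any single band suffices.

(b) Take $K=\lceil n^{1/(2s+1)}\rceil$. On each $D_{jK}$, fit a polynomial of degree $\lceil s\rceil-1$ by least squares to the points $(x_t,\sum_L\lambda_{r,L}I_{r,L}(t))$, $t\in T_j$. Call the result $\hat v_r(x)$.

(c) For each $x$, let $(\hat a,\hat b)$ be the lexicographically first minimizer over $[1/M,M]^2$ of
$$|a^2+b^2-\hat v_2(x)|+|a^3+b^3-\hat v_3(x)| .$$
Put $\hat\Sigma(x)=\hat a+\hat b$ and $\hat\Pi(x)=\hat a\hat b$.

**Theorem 3.** *Assume* (A1)-(A3), *and fix $0\le\theta_1<\theta_2\le1/3$. Suppose that $\theta_1=0$, or that the errors are normal. For large $n$, the estimators can be constructed from $\{\hat\sigma_m^2:\theta_1n\le m\le\theta_2n\}$ alone so that*
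$$E\int_0^1\big\{(\hat\Sigma-\Sigma)^2+(\hat\Pi-\Pi)^2\big\}dx\le Cn^{-2s/(2s+1)},$$
*where $C$ depends only on $s,\alpha,M,\theta_1$ and $\theta_2$.*

For normal errors, the theorem applies whenever $g$ has Hölder smoothness greater than $s/(4s+2)$. This is the threshold of Wang, Brown, Cai and Levine (2008) for attaining the same rate with the complete data.

The two values $\sigma^2(x)$ and $\sigma^2(1-x)$ are the roots $\{\Sigma\pm(\Sigma^2-4\Pi)^{1/2}\}/2$. They are therefore estimated consistently in $L^2$, and at the rate of Theorem 3 on any set where their difference is bounded away from zero. In particular, a monotone variance function is recovered up to a single reflection of the domain.

Neither the rate nor the reflection can be improved upon.

**Theorem 4.**
(a) *If $M$ is large enough, every estimator of $\Sigma$ based on $y_0,\dots,y_N$ has maximal integrated squared risk at least $cn^{-2s/(2s+1)}$, with $c>0$, over the models with normal errors satisfying* (A1)-(A3).

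(b) *If $n-1$ is prime, then $(y_0,\dots,y_N)$ and $(y_N,\dots,y_0)$ have the same graph.*

## 5. Locating Lack of Fit

The graph was designed to reveal lack of fit through its bias. As $n\to\infty$ with $m$ fixed, the bias tends to $B(m)$, the squared $L^2$ distance from $g$ to the functions that are linear on each $D_{jm}$. Even exact knowledge of all $B(m)$ does not locate the curvature of $g$.

**Example 2.** Let $g''(x)=a+b(x-\frac12)+c(x-\frac12)^2$. We show in Appendix B that
$$720\,m^4B(m)=\frac{12a^2+b^2+2ac}{12}-\frac{2(4b^2+5ac)}{105\,m^2}+c^2\,\Omega(m), \tag{5.1}$$
where $\Omega(m)$ does not depend on $g$. The choices $(a,b,c)=(0,0,16)$ and $(-1,\sqrt{20},16)$ therefore give the same $B(m)$ for every $m$. Yet $g''(1/2)^2$ is $0$ in the first case and $1$ in the second.

The fluctuations of the graph do distinguish these two functions. Put $m_0=\lfloor n^{2/11}\rfloor$ and define the variogram
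$$\Gamma_n(k)=\frac1{nm_0}\sum_{m=m_0+1}^{2m_0}m^4(R_{m+k}-R_m)^2 .$$
Let $\{u\}$ denote the fractional part of $u$.

**Theorem 5.** *Suppose that $g\in C^3[0,1]$, that $\sigma^2$ is Lipschitz, and that the errors are independent with mean zero and bounded fourth moments. Let $\phi=\sigma^2(g'')^2$ and*
$$\Gamma(k)=\frac13\int_0^1\phi(x)\,\{kx\}^2(1-\{kx\})^2dx .$$
*Then $E|\Gamma_n(k)-\Gamma(k)|\le Ckn^{-1/22}$ for large $n$ and $1\le k\le n^{1/22}$. Moreover, there is an estimator based on $\{\hat\sigma_m^2:m\le3m_0\}$ that converges in probability in $L^2[0,1]$ to $\phi(x)+\phi(1-x)$.*

The weight $\{kx\}^2(1-\{kx\})^2$ vanishes exactly where the partitions with $m$ and $m+k$ pieces are aligned. For a constant $\sigma^2>0$, which $\hat\sigma^2_{m_0}$ estimates consistently, the graph thus determines $g''(x)^2+g''(1-x)^2$ in the limit. The information comes from the cross product of signal and noise in $R_m$.

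## 6. Discussion

The expected graph is governed by global integrals, while its fluctuations are organized by location. The identity (2.2) uses only the additivity of the criterion over subdomains. It therefore holds, with other local variables $\zeta_i$, for pooled absolute residuals or pooled cross-validation scores.

Our results concern the information contained in the numerical values of the graph. Since $p>4L(L+1)\ge48$, the constants in Theorems 2 and 3 are very large, and we do not propose these estimators for use when the data are available. We have assumed an equidistant design in one dimension, and in Section 4 the values of $s$ and $M$ are taken as known. The rate in Theorem 5 is not claimed to be optimal.

Two variance functions can have the same $\Sigma$ and $\Pi$ without being equal or mirror images, if the values at $x$ and $1-x$ are exchanged on only part of the domain. We have not determined whether the graph can tell such functions apart.

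## Appendix A. Auxiliary Results and Proofs

Throughout, $N$ is large, congruences are modulo $N$, and $(a,N)$ is a greatest common divisor. The number $\delta>0$ is arbitrarily small and may change from line to line. We use the standard fact that $N$ has $O(N^\delta)$ divisors.

**Proof of Theorem 1.** Let $SS[i,k]$ be the residual sum of squares of a line fitted to the observations $i,\dots,k$, where observation $0$ is also included if $i=1$. For $1\le i\le N$ put
$$U_i=SS[i,i+L-1],\qquad V_i=SS[i,i+L]-SS[i,i+L-1].$$
Each of these is taken to be $0$ if it involves an index beyond $N$.

Observation $i\ge1$ lies in subdomain $c_i=\lceil im/N\rceil$. So $c_i-c_{i-1}$ is the indicator that a subdomain starts at $i$. As $Lm/N\le1$, we have $c_{i+L}-c_i\in\{0,1\}$. This difference is $0$ exactly when $i,\dots,i+L$ fill a subdomain. Hence
$$R_m=\sum_{i=1}^N\big\{U_i(c_i-c_{i-1})+V_i(1-c_{i+L}+c_i)\big\}.$$
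Insert $c_i=im/N+\psi(im/N)$, whose last term has period $N$ in $i$. Summation by parts gives (2.2) with
$$\tau_0=\sum V_i,\qquad\tau_1=\sum(U_i-LV_i),\qquad\zeta_i=U_i-U_{i+1}+V_i-V_{i-L}, \tag{A.1}$$
where indices are read modulo $N$. For $L+2\le i\le N-L$,
$$\zeta_i=\{SS[i,i+L]-SS[i+1,i+L]\}-\{SS[i-L,i]-SS[i-L,i-1]\}.$$
Deleting an observation lowers a residual sum of squares by its squared residual divided by one minus its leverage. The first row of the hat matrix for $L+1$ equidistant points is $(h_0,\dots,h_L)$. The two differences are therefore $(z_i^+)^2$ and $(z_i^-)^2$. ∎

We record what is needed about $\tilde\zeta_i=\zeta_i-E\zeta_i$ under (A1) and (A2). By (A.1), $\zeta_i$ is a quadratic form with bounded coefficients in the $y_k$ with $|k-i|_N\le L+1$. Thus $E\zeta_i^6\le C$, and with $D=10L+10$,

(P1) joint cumulants of at most six of the $\tilde\zeta_i$ are bounded, and vanish unless all indices are within cyclic distance $D$ of one another.

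For $L+3\le t\le N-L-3$ and $r=2,3$,

(P2) $E\zeta_t=O(N^{-\alpha})$, and $E\tilde\zeta_t^{\,r-1}\tilde\zeta_{t\pm1}=(\pm1)^r\Phi_{r,L}(x_t)+O(N^{-\alpha})$.

To see (P2), note that these variables do not change when a constant is subtracted from the data. The moments in question are therefore polynomials in the nearby values of $g(x_k)-g(x_t)$ and of $\mu_2(x_k),\dots,\mu_6(x_k)$. For normal errors they are even in the differences of $g$. By (A2), we may replace $g$ by $0$ and each $\mu_j(x_k)$ by $\mu_j(x_t)$ at a cost of $O(N^{-\alpha})$. After this replacement $E\zeta_t=0$. Reflection about $t$ maps $\zeta_{t+k}$ to $-\zeta_{t-k}$, which gives the sign.

From now on $a,b$ range over the nonzero integers in $(-N/2,N/2]$, and $i,t$ range over the residues modulo $N$. The finite Fourier expansion of the sawtooth is
$$\psi(k/N)=\beta_0+\sum_a\beta_ae(ak/N),\qquad\beta_a=\frac1{N\{e(a/N)-1\}} .$$
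Here $|\beta_0|\le1$ and $|\beta_a|\le1/|a|$, and $\beta_a=(2\pi\mathrm ia)^{-1}+O(1/N)$ for fixed $a$. Define
$$Y(t)=\sum_{a,i:\ ai\equiv t}\beta_a\tilde\zeta_i,\qquad W(t)=\sum_{u\in\mathbb Z}\hat w(u)Y(t-u),\qquad J(t)=W(pt)^{r-1}W(qt+q).$$
Expanding $w$ in its Fourier series shows that $W(t)$ is the contribution of the terms $\beta_ae(aim/N)\tilde\zeta_i$ to $Z(t)$. We also put
$$G_t(i)=\sum_{a:\ ai\equiv t}\frac1{|a|},\qquad\rho(t)^2=\sum_iG_t(i)^2,\qquad\varsigma(t)=\sum_{d\mid(t,N)}\frac1d .$$

**Lemma 1.**
(a) $\rho(t)\le\sum_iG_t(i)\le CN^\delta$.

(b) *For $\lambda,\lambda'\in\{1,p,q\}$,*
$$\sum_{a,b:\ \lambda'a\ne\lambda b}\frac{(\lambda'a-\lambda b,N)}{|ab|}\le CN^\delta .$$

(c) $\sum_aa^{-2}\#\{i:ai\equiv t\}\le C\varsigma(t)$.

(d) *For each fixed integer $k\ge1$, $\sum_t\varsigma(t)^k\le CN$ and $\sum_t\rho(t)^{2k}\le CN$.*

**Proof.** The congruence $ai\equiv t$ has $(a,N)$ solutions if $(a,N)$ divides $t$, and none otherwise. So the sum in (a) is at most $\sum_{d\mid N}d\sum_{d\mid a}|a|^{-1}\le CN^\delta$. The sum in (c) is at most $\sum_{d\mid(t,N)}d\sum_{d\mid a}a^{-2}\le C\varsigma(t)$.

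For (b), suppose that a divisor $d$ of $N$ divides the nonzero integer $\lambda'a-\lambda b$. By symmetry take $|a|\ge|b|$, so that $|a|\ge d/(2q)$. Given $b$, the integer $a$ lies in one residue class to a modulus of at least $d/q$. These $a$ therefore satisfy $\sum|a|^{-1}\le Cd^{-1}\log N$. Multiply by $d/|b|$ and sum over $b$ and $d$.

For (d), the least common multiple of $d_1,\dots,d_k$ is at least their geometric mean. Hence
$$\frac1N\sum_t\varsigma(t)^k=\sum_{d_1,\dots,d_k\mid N}\frac1{d_1\cdots d_k\operatorname{lcm}(d_1,\dots,d_k)}\le\Big(\sum_{d\ge1}d^{-1-1/k}\Big)^k .$$
Now expand $\rho(t)^2$ as a double sum over $a,b$. The terms with $a=b$ are bounded by (c). If $F(t)$ denotes the rest, then $\sum_tF(t)=\sum_{a\ne b}(a-b,N)/|ab|\le CN^\delta$ by (b). Thus $\sum_tF(t)^k\le CN^{k\delta}\le CN$. ∎

**Lemma 2.** *For $r=2,3$,*
$$\sum_t\Big|EJ(t)-\beta_p^{r-1}\beta_q\,E\tilde\zeta_t^{\,r-1}\tilde\zeta_{t+1}-\beta_{-p}^{r-1}\beta_{-q}\,E\tilde\zeta_{-t}^{\,r-1}\tilde\zeta_{-t-1}\Big|\le CN^\delta .$$

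**Proof.** A centered product moment of order two or three is a cumulant. By (P1), $EJ(t)$ is therefore the sum of the terms
$$\hat w(v)\beta_b\prod_{l<r}\{\hat w(u_l)\beta_{a_l}\}\;E\Big(\tilde\zeta_i\prod_{l<r}\tilde\zeta_{i+d_l}\Big)$$
over all $v,u_l\in\mathbb Z$, $b$, $a_l$, $i$ and $|d_l|\le D$ satisfying
$$a_l(i+d_l)+u_l\equiv pt\quad(l<r),\qquad bi+v\equiv qt+q. \tag{A.2}$$
Since $q-p=1$, the other variables determine at most one $t$. Eliminating $t$ gives
$$(qa_l-pb)\,i\equiv pv-qu_l-qa_ld_l-pq. \tag{A.3}$$

Suppose first that $qa_l\ne pb$ for some $l$. Then (A.3) has at most $(qa_l-pb,N)$ solutions $i$. By Lemma 1(b) and the summability of $\hat w$, the absolute values of these terms, summed also over $t$, total at most $CN^\delta\log N$.

Otherwise $a_l=jp$ for all $l$ and $b=jq$, for a nonzero integer $j$. Then (A.3) becomes
$$pv-qu_l\equiv pq(1+jd_l). \tag{A.4}$$
Fix a small $c>0$ depending on $p$ and $D$. Consider the terms in which one of $|j|,|v|,|u_l|$ exceeds $cN$. There are $N$ choices of $i$, so these terms total at most
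$$CN\Big(\sum_{|j|>cN}j^{-2}+\sum_{|u|>cN}|\hat w(u)|\Big)\le C.$$

For all other terms, (A.4) is an equality of integers. Therefore $p\mid u_l$ and $q\mid v$. By (3.1), a nonzero term must have $u_l=v=0$, and then $jd_l=-1$ for every $l$. If $j=1$, then $d_l=-1$ and (A.2) is equivalent to $i\equiv t+1$. If $j=-1$, then $d_l=1$ and (A.2) is equivalent to $i\equiv-t-1$. These are the two terms in the statement. ∎

**Lemma 3.** *For $r=2,3$ and $1\le K\le N$,*
$$\sum_{t,t':\ |t-t'|_N\le N/K}\big|\operatorname{Cov}\{J(t),J(t')\}\big|\le C\big(N+N^{1+\delta}/K\big).$$

**Proof.** Since $\hat w$ is summable, it suffices to prove the bound with $J(t)$ and $J(t')$ replaced by
$$\prod_{l\le r}Y(\lambda_lt+v_l)\quad\text{and}\quad\prod_{l\le r}Y(\lambda_lt'+v_l'),$$
uniformly in the integers $v_l,v_l'$. Here $\lambda_l\in\{p,q\}$. Put
$$\Lambda(k,k')=\sum_{|i-i'|_N\le D}G_k(i)G_{k'}(i')\le C\rho(k)\rho(k').$$
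Consider a joint cumulant of $Y(k_1),\dots,Y(k_\nu)$, $2\le\nu\le6$, some of which may be conjugated. By (P1) and $G_k(i)\le\rho(k)$, its modulus is at most $C\Lambda(k_1,k_2)\rho(k_3)\cdots\rho(k_\nu)$. First cumulants vanish.

By the moment-cumulant formula, the covariance of the two products is a sum of products of cumulants. The sum runs over the partitions of the $2r$ factors in which some block meets both products. Its modulus is thus at most
$$C\{\bar\rho(t)^4+\bar\rho'(t')^4\}\sum_{l,l'}\Lambda(\lambda_lt+v_l,\lambda_{l'}t'+v'_{l'}),$$
where $\bar\rho(t)=1+\sum_l\rho(\lambda_lt+v_l)$ and $\bar\rho'(t')=1+\sum_l\rho(\lambda_lt'+v_l')$.

By symmetry it remains to bound the sum of $\bar\rho(t)^4\Lambda(\lambda t+v,\lambda't'+v')$ over $|t-t'|_N\le N/K$, for $\lambda,\lambda'\in\{p,q\}$. This is the sum of $\bar\rho(t)^4/|ab|$ over all $t,t',a,b,i$ and $|d|\le D$ with $|t-t'|_N\le N/K$ and
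$$ai\equiv\lambda t+v,\qquad b(i+d)\equiv\lambda't'+v'. \tag{A.5}$$

If $\lambda'a=\lambda b$, then $a$ determines $b$, and $1/|ab|\le C/a^2$. Given $t,a,i,d$, there are at most $q$ values of $t'$. By Lemma 1(c), these terms contribute at most
$$C\sum_t\bar\rho(t)^4\varsigma(\lambda t+v)\le CN .$$
The last step uses the Cauchy-Schwarz inequality, Lemma 1(d), and the fact that multiplication by $p$ or $q$ is at most $q$-to-one modulo $N$.

If $\lambda'a\ne\lambda b$, use $\bar\rho(t)^4\le CN^\delta$. From (A.5),
$$(\lambda'a-\lambda b)\,i\equiv\lambda\lambda'(t-t')+\lambda bd+\lambda'v-\lambda v'.$$
There are at most $3N/K$ values of $t-t'$. Each allows at most $(\lambda'a-\lambda b,N)$ values of $i$, and each $i$ allows at most $q$ values of $t$. By Lemma 1(b), these terms contribute at most $CN^{1+\delta}/K$. ∎

**Proof of Theorem 2.** We first compare $Z$ with $W$. By (2.2), the difference $Z(t)-W(t)$ has two parts.

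The first part is the windowed transform of the line $\tau_0+\beta_0\sum\zeta_i+\tau_1m/N$, whose coefficients have $L^6$ norm $O(N)$. The Fourier coefficients of $w(\theta)$ and of $\theta w(\theta)$ are $O(u^{-4})$. For $|t|_N>\sqrt N$, this part therefore has $L^6$ norm $O(1/N)$.

The second part is $\sum_u\hat w(u)\nu(t-u)$, where $\nu$ is nonrandom and $|\nu(t)|\le\sum_iG_t(i)|E\zeta_i|$. By (P2), $E\zeta_i=O(N^{-\alpha})$ except for a bounded number of indices $i$. For each of these, $E\zeta_i=O(1)$ and $\sum_tG_t(i)\le C\log N$. With Lemma 1(a) and $\alpha\le1/2$, we obtain
$$\max_t|\nu(t)|\le CN^\delta,\qquad\sum_t|\nu(t)|^2\le CN^{1+\delta-2\alpha}.$$

Lemma 1(a) also bounds the $L^6$ norm of $W(t)$ by $CN^\delta$. Let $I^\circ(t)=\operatorname{Re}\{(2\pi\mathrm i)^rp^{r-1}qJ(t)\}$. Hölder's inequality gives
$$\sum_tE\{I_{r,L}(t)-I^\circ(t)\}^2\le CN^{1+\delta-2\alpha}, \tag{A.6}$$
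where the sum is over those $t$ for which (3.2) applies.

Each of the $O(\sqrt N)$ other values of $t$ contributes a bounded nonrandom term inside the braces in (3.3). Together they contribute at most $CK^{-1}(K\sqrt N/N)^2=CK/N$, and we may set $\omega_t=0$ for them. By (A.6), the Cauchy-Schwarz inequality and $|T_j|\le2N/K$, replacing $I_{r,L}$ by $I^\circ$ costs at most $CN^{\delta-2\alpha}$.

By Lemma 2 and (P2),
$$EI^\circ(t)=\Phi_{r,L}(x_t)+\Phi_{r,L}(1-x_t)+O(N^{-\alpha})+\Delta_t,\qquad\sum_t|\Delta_t|\le CN^\delta .$$
Here the sign $(-1)^r$ of $\beta_{-p}^{r-1}\beta_{-q}$ cancels that in (P2). The squared biases thus contribute at most $C(N^{-2\alpha}+K/N)$. By Lemma 3, the variances contribute at most
$$CKN^{-2}\big(N+N^{1+\delta}/K\big)\le C\big(K/N+N^{\delta-2\alpha}\big).\qquad ∎$$

Let $\kappa_j(x)$ be the cumulants corresponding to the moments $\mu_k(x)$, and put
$$A_L=\frac4{L(L+1)},\qquad B_L=\frac{8(L-1)}{(L+1)(L+2)} .$$

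**Lemma 4.** *We have*
$$\Phi_{2,L}=c_{2,L}\sigma^4+\eta_{0,L}\kappa_4,\qquad\Phi_{3,L}=c_{3,L}\sigma^6+\eta_{1,L}\sigma^2\kappa_4+\eta_{2,L}\kappa_3^2+\eta_{3,L}\kappa_6,$$
*where*
$$c_{2,L}=4A_L^2-2B_L^2,\qquad c_{3,L}=-8B_L(B_L-2\gamma_0^2A_L)$$
*are negative for all $L\ge3$, and $\eta_{k,L}=O(L^{-3})$. For $r=2,3$ and every $L_0$, there is a linear combination of at most four of the $\Phi_{r,L}$ with $L\ge L_0$ that equals $\sigma^{2r}$ identically in the moments.*

**Proof.** Shift indices so that $\zeta_0$ and $\zeta_1$ are interior. Let $\mathbf z_i^\pm$ be the unit coefficient vectors of $z_i^\pm$. Let $Q=\mathbf z_0^+\mathbf z_0^{+T}-\mathbf z_0^-\mathbf z_0^{-T}$ be the matrix of $\zeta_0$, and $Q'$ that of $\zeta_1$. From the supports of the vectors,
$$\langle\mathbf z_0^+,\mathbf z_0^-\rangle=\gamma_0^2,\qquad\langle\mathbf z_0^-,\mathbf z_1^+\rangle=0,\qquad\langle\mathbf z_0^+,\mathbf z_1^-\rangle=-2h_1=-B_L .$$
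On positions $1,\dots,L$, the vector $\mathbf z_0^+$ agrees with the linear sequence $-h_k/\gamma_0$. The vector $\mathbf z_1^+$ is orthogonal to this sequence on positions $1,\dots,L+1$. Hence
$$\langle\mathbf z_0^+,\mathbf z_1^+\rangle=\langle\mathbf z_0^-,\mathbf z_1^-\rangle=-h_Lh_{L+1}/\gamma_0^2=-A_L .$$

We apply the formula of Leonov and Shiryaev (1959). It expresses a joint cumulant of products as a sum of products of cumulants, over those partitions of the factors that connect all the products.

Partitions into pairs give $c_{2,L}=2\operatorname{tr}(QQ')$ and $c_{3,L}=8\operatorname{tr}(Q^2Q')$. The inner products above yield the stated values. They are negative because $\gamma_0^2<1$ and $B_L/A_L=2L(L-1)/(L+2)\ge12/5$. As $L\to\infty$, $c_{2,L}\sim-128L^{-2}$ and $c_{3,L}\sim-512L^{-2}$.

The other partitions give $\eta_{0,L}=\sum_kQ_{kk}Q'_{kk}$. They give $\eta_{1,L},\eta_{2,L},\eta_{3,L}$ as fixed linear combinations of
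$$\sum_kX_{kk}X'_{kk}X''_{kk},\qquad\sum_{k,l}X_{kk}X'_{kl}X''_{kl},\qquad\sum_{k,l}X_{kk}X'_{kl}X''_{ll},\qquad\sum_{k,l}Q_{kl}^2Q'_{kl},$$
where $(X,X',X'')$ is a permutation of $(Q,Q,Q')$.

The matrix $Q$ is supported on $2L+1$ indices, and $Q_{00}=0$. Its other entries in row and column $0$ are $O(L^{-1})$, and all remaining entries are $O(L^{-2})$. So its diagonal is $O(L^{-2})$, $\sum Q_{kl}^2=O(L^{-1})$ and $\sum|Q_{kl}|=O(1)$. The same holds for the shifted matrix $Q'$. This bounds $\eta_{0,L}$ and the first three sums by $O(L^{-3})$. In the last sum, $Q'_{kl}=O(L^{-2})$ outside row and column $1$, which contributes $O(L^{-3})$. In that row and column, $Q'_{kl}=O(L^{-1})$ and $\sum_lQ_{1l}^2=O(L^{-2})$, which again contributes $O(L^{-3})$.

Comparing orders, the sequence $(c_{r,L})_{L\ge L_0}$ is not a linear combination of the corresponding sequences $(\eta_{k,L})_{L\ge L_0}$. Consequently every linear functional that annihilates the coefficient vectors of all $\Phi_{r,L}$, $L\ge L_0$, also annihilates $(1,0,\dots,0)$. This vector thus lies in their span, which has dimension at most four. ∎

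**Proof of Theorem 3.** If $\theta_1=0$, apply Lemma 4 with $L_0>\max(3,1/\theta_2)$. If the errors are normal, choose one $L\ge3$ for which $(1/(L+1),1/L)$ meets $(\theta_1,\theta_2)$, and put $\lambda_{r,L}=1/c_{r,L}$. In both cases choose the intervals $\Theta$ inside $(\theta_1,\theta_2)$. For large $n$, only the permitted part of the graph is then used.

Let $I_r=\sum_L\lambda_{r,L}I_{r,L}$ and $v_r(x)=\sigma^{2r}(x)+\sigma^{2r}(1-x)$. Then $v_r\in\mathcal H^s(C)$. On $D_{jK}$ use the coordinate $u_t=Kx_t-j+1\in[0,1]$. As $N/K\to\infty$, the normalized Gram matrix of the monomials in $u_t$ converges to a positive definite matrix, uniformly in $j$. Comparison with a Taylor polynomial of $v_r$ gives
$$\sup_{D_{jK}}|\hat v_r-v_r|\le CK^{-s}+C\sum_{k=0}^{\lceil s\rceil-1}\Big|\frac KN\sum_{t\in T_j}u_t^k\{I_r(t)-v_r(x_t)\}\Big| .$$
By Theorem 2 and $\alpha>s/(2s+1)$,
$$E\int(\hat v_r-v_r)^2\le C\big(K^{-2s}+K/N+N^{\delta-2\alpha}\big)\le Cn^{-2s/(2s+1)}. \tag{A.7}$$

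It remains to treat step (c). Take two pairs in $[1/M,M]^2$, with sums $\Sigma\ge\Sigma'$, products $\Pi,\Pi'$, and power sums $v_r,v_r'$. The identity $2v_3=3v_2\Sigma-\Sigma^3$ gives
$$(\Sigma-\Sigma')\big(\Sigma^2+\Sigma\Sigma'+\Sigma'^2-3v_2'\big)=3\Sigma(v_2-v_2')-2(v_3-v_3').$$
The second factor on the left is at least $3\Sigma'^2-3v_2'=6\Pi'\ge6/M^2$. Since also $2\Pi=\Sigma^2-v_2$, both $|\Sigma-\Sigma'|$ and $|\Pi-\Pi'|$ are at most $C(|v_2-v_2'|+|v_3-v_3'|)$.

Apply this to the true pair and the fitted pair. By the minimizing property in step (c), their power sums differ in total by at most $2(|\hat v_2-v_2|+|\hat v_3-v_3|)$. The theorem follows from (A.7). ∎

**Proof of Theorem 4.** (a) Take $g=0$, normal errors and $K=\lceil n^{1/(2s+1)}\rceil$. Let
$$\sigma^2(x)=1+K^{-s}\sum_{j=0}^{\lfloor K/2\rfloor-1}\omega_j\chi(Kx-j),\qquad\omega_j\in\{0,1\},$$
where $\chi\ge0$ is a fixed small nonzero smooth function supported in $(0,1)$. These models satisfy (A1)-(A3) for large $M$, and $\Sigma=\sigma^2+1$ on $[0,1/2]$. Changing one $\omega_j$ changes $\Sigma$ by at least $cK^{-2s-1}$ in squared $L^2$ norm. The corresponding Kullback-Leibler divergence is at most $C(n/K)K^{-2s}\le C$. Assouad's lemma (Tsybakov (2009), Theorem 2.12) gives a lower bound of order $K\cdot K^{-2s-1}$.

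(b) If $N$ is prime and $m<N$, then $im/N$ is not an integer for $0<i<N$. Thus $c_{N-i}=m+1-c_i$ for these $i$, while observations $0$ and $N$ lie in the first and last subdomains. Reversal therefore permutes the subdomains and preserves each residual sum of squares. ∎

## Appendix B. The Curvature Results

**Proof of Theorem 5.** Let $m_0\le m\le3m_0$, so that $m/n=O(1/m)$. Let $H_m$ be the hat matrix of the piecewise linear fit and $\mathbf g=(g(x_i))_i$. Then
$$R_m=|(I-H_m)\mathbf g|^2+2\varepsilon^T(I-H_m)\mathbf g+|\varepsilon|^2-\varepsilon^TH_m\varepsilon. \tag{B.1}$$
Put
$$P(u)=\{u\}^2-\{u\}+\frac16=\sum_{a\ge1}\frac{\cos2\pi au}{\pi^2a^2}.$$
This periodic Lipschitz function is orthogonal to linear functions on $[0,1]$.

On a subdomain with midpoint $x^*$, the function $g$ equals a linear function plus $\frac12g''(x^*)m^{-2}P(mx)+O(m^{-3})$. The least squares fit on a subdomain is a bounded operator in the maximum norm. By Riemann sum approximation, the line fitted to $P(mx_i)$ is $O(m/n)$. Therefore
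$$2\{(I-H_m)\mathbf g\}_i=m^{-2}\{g''(x_i)P(mx_i)+O(1/m)\}$$
uniformly in $i$.

Define $\xi_m=n^{-1/2}\sum_ig''(x_i)P(mx_i)\varepsilon_i$. The terms of (B.1) then behave as follows.

- Since $\int_0^1P^2=1/180$, the first term is $n(720m^4)^{-1}\{\int(g'')^2+O(1/m)\}$.
- The second term is $n^{1/2}m^{-2}\{\xi_m+O_{L^2}(1/m)\}$.
- The third term does not depend on $m$.
- The quadratic form $\varepsilon^TH_m\varepsilon$ has mean $2m\int\sigma^2+O(1)$ and variance $O(m)$, because $H_m$ has trace $2$ on each subdomain.

Put $\xi_m'=\xi_{m+k}-\xi_m$. For $m_0<m\le2m_0$ and $k\le n^{1/22}$, we conclude that $m^2n^{-1/2}(R_{m+k}-R_m)-\xi'_m$ has $L^2$ norm at most
$$C\big(kn^{1/2}m_0^{-3}+k/m_0+km_0^{5/2}n^{-1/2}\big)\le Ckn^{-1/22}.$$
As $E\xi_m'^2\le C$, it follows that
$$E\Big|\Gamma_n(k)-\frac1{m_0}\sum_{m=m_0+1}^{2m_0}\xi_m'^2\Big|\le Ckn^{-1/22}. \tag{B.2}$$

Next,
$$\operatorname{Cov}(\xi_m,\xi_{m'})=\int_0^1\phi(x)P(mx)P(m'x)dx+O(m_0/n). \tag{B.3}$$
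The function $\phi(x)\{P(u+kx)-P(u)\}^2$ is periodic in $u$ and Lipschitz in $x$ with constant $O(k)$. Freezing $x$ on each subdomain shows that $E\xi_m'^2$ equals its integral over $[0,1]^2$, up to $O(k/m_0)$. This integral is $\Gamma(k)$, because
$$\int_0^1\{P(u+t)-P(u)\}^2du=\sum_{a\ge1}\frac{1-\cos2\pi at}{\pi^4a^4}=\frac13\{t\}^2(1-\{t\})^2. \tag{B.4}$$

For each $a$, the functions $\cos2\pi amx$, $m\ge1$, are orthogonal. Summing over $a$ with weights $a^{-2}$ gives $\|\sum_mc_mP(mx)\|_{L^2}\le C(\sum c_m^2)^{1/2}$ for any real $c_m$. The matrix of integrals in (B.3) thus has bounded operator norm, and
$$\sum_{m,m'\le3m_0}\operatorname{Cov}(\xi_m,\xi_{m'})^2\le Cm_0 .$$
By the fourth moment bound, $\operatorname{Cov}(\xi_m'^2,\xi_{m'}'^2)=2\operatorname{Cov}(\xi_m',\xi_{m'}')^2+O(1/n)$. The average in (B.2) therefore has variance $O(1/m_0)$. This proves the first assertion.

For the second, let $\phi_k=\int\phi(x)\cos2\pi kx\,dx$. By (B.4), $\pi^4\Gamma(k)=\sum_aa^{-4}(\phi_0-\phi_{ak})$. With the Möbius function $\operatorname{Mob}$, absolute convergence gives
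$$\phi_0-\phi_k=\pi^4\sum_{a\ge1}\operatorname{Mob}(a)\,a^{-4}\,\Gamma(ak).$$
Let $k_0=\lfloor\log n\rfloor$ and $\hat d_k=\pi^4\sum_{a\le k_0}\operatorname{Mob}(a)a^{-4}\Gamma_n(ak)$. The first assertion implies that $E|\hat d_k-(\phi_0-\phi_k)|\le Ck_0^{-3}$ for $k\le k_0$. Since $\phi$ is Lipschitz, $\phi_{k_0}=O(1/k_0)$. Hence
$$2\hat d_{k_0}+4\sum_{k=1}^{k_0}(\hat d_{k_0}-\hat d_k)\cos2\pi kx$$
converges in probability in $L^2[0,1]$ to $2\phi_0+4\sum_{k\ge1}\phi_k\cos2\pi kx=\phi(x)+\phi(1-x)$. ∎

**Proof of (5.1).** Put $h=1/m$. On an interval of length $h$, the monic Legendre polynomials of degrees $2$, $3$ and $4$ have mean squares $h^4/180$, $h^6/2800$ and $h^8/44100$. In the expansion of $(x-x^*)^4$ about the midpoint $x^*$, the polynomial of degree $2$ has coefficient $3h^2/14$. The mean squared residual of $g$ on this interval is therefore
$$\frac{h^4}{720}\Big[\Big\{g''(x^*)+\frac{ch^2}{28}\Big\}^2+\frac{h^2}{140}\,g'''(x^*)^2\Big]+\frac{c^2h^8}{144\cdot44100}.$$
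Over the $m$ midpoints, the odd powers of $x^*-\frac12$ average to zero, and its square averages to $(1-h^2)/12$. Collecting terms gives (5.1). ∎
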